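# Convergence Rates of Maximum Likelihood for Monotone Single-index Hazard Models with a Cusp

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone single-index hazard models can be fitted by maximum likelihood without smoothing. Qin et al. (2023) gave an $n^{-1/3}$ error bound for this estimator, yet in their simulations its standard errors fall faster than $n^{-1/2}$ when the link has a cusp. We determine the rate of the index estimator, up to logarithmic factors, for a link with one cusp of order $0<a<1/2$. We assume that the covariate density is bounded above and below on a convex body, that censoring is completely random, and that the likelihood is maximized over uniformly bounded monotone links. For $a\le 1/4$ the estimator attains $n^{-1/(1+2a)}$, the local minimax rate when the link and baseline hazard are known. For $a>1/4$ its rate is $n^{-4/(3+12a)}$, with a matching lower bound that holds with limiting probability at least one half. Maximum likelihood is therefore rate optimal, up to logarithms, exactly when $a\le1/4$. It is faster than root-$n$ for $a<5/12$, and it is not root-$n$ consistent for $5/12<a<1/2$, although the Fisher information is infinite.

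**Keywords** *adaptation; isotonic regression; nonregular estimation; profile likelihood*

## 1 Introduction

A single-index hazard model keeps the linear risk score of the Cox model and lets the data determine how that score acts on the hazard. For a failure time $T$ and a covariate vector $X$ of fixed dimension $p\ge2$, it specifies

$$\lambda(t\mid x)=\lambda_0(t)\,g_0(x^\top\beta_0),\qquad 0\le t\le\tau, \tag{1}$$

where $\|\beta_0\|=1$ and the cumulative baseline hazard satisfies $\Lambda_0(\tau)=1$. Qin et al. (2023) studied maximum likelihood estimation when the link $g_0$, their $1/r_0$, is nonincreasing. They obtained consistency and an $O_p(n^{-1/3})$ error bound.

Their simulations use links of the form $\exp\{-|z|^a\operatorname{sign}(z)\}$ with $a=1/5$, $1/3$ and $1$. The first two are chosen as departures from the Cox model, but they also have a *cusp*: the derivative is of order $|z|^{a-1}$ and is not square integrable. In those two cases the reported standard errors shrink by considerably more than a factor of two when the sample size is quadrupled. This suggests a question. Can maximum likelihood exploit a cusp whose existence, location and order it does not know, and can it do so fully?

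The location of a cusp in a univariate parametric model can be estimated at rate $n^{-1/(1+2a)}$ (Prakasa Rao, 1968, 2004; Dachian et al., 2018). Raimondo (1998) obtained this rate in univariate nonparametric regression with a wavelet procedure designed to find the singularity. For monotone single-index regression, Balabdaoui, Durot and Jankowski (2019) proved an $n^{-1/3}$ bound for the least squares index. Score estimators attain the root-$n$ rate when the link is smooth (Balabdaoui, Groeneboom and Hendrickx, 2019), and Balabdaoui and Groeneboom (2021) discuss the difficulty of analyzing the ordinary profile criterion. None of these papers determines the rate of the isotonic index estimator at a cusp.

We answer the question for covariates with a density bounded above and below on a convex body, completely random censoring, and a bounded class of links. Up to logarithms, the rate is $n^{-\rho(a)}$, where

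$$\rho(a)=\min\left\{\frac1{1+2a},\ \frac4{3+12a}\right\},\qquad 0<a<\frac12 .$$

The two expressions cross at $a=1/4$, which lies between the two cusp orders used by Qin et al. At $a=1/5$, maximum likelihood attains the optimal exponent $5/7$. At $a=1/3$, its exponent is $4/7$, while $3/5$ is attainable.

## 2 Rates of the Maximum Likelihood Estimator

Let $C$ be the censoring time. We observe $n$ independent copies of $(Y,\Delta,X)$, where $Y=\min(T,C)$ and $\Delta=1\{T\le C\}$. Writing $\Lambda\{t\}$ for the jump of $\Lambda$ at $t$, the log likelihood is

$$\ell(\beta,g,\Lambda)=\sum_{i=1}^n\Big[\Delta_i\log\big(g(X_i^\top\beta)\,\Lambda\{Y_i\}\big)-g(X_i^\top\beta)\Lambda(Y_i)\Big].$$

A maximum likelihood estimator $(\widehat\beta,\widehat g,\widehat\Lambda)$ maximizes $\ell$ over unit vectors $\beta$, nonincreasing functions $g:\mathbb R\to[g_-,g_+]$, and nondecreasing step functions $\Lambda$ that jump only at observed failure times and satisfy $\Lambda(0)=0$, $\Lambda(\tau)=1$. The constants $0<g_-<g_+<\infty$ are fixed, as in condition (C3) of Qin et al. The maximizer is not unique, and our results cover every choice.

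The design and censoring assumptions described above are conditions (A1) and (A2) in the Appendix. Condition (A3) requires that $g_0$ lie strictly between $g_-$ and $g_+$, and that $-g_0'(z)\asymp|z-z_0|^{a-1}$ for some $0<a<1/2$ and some interior point $z_0$.

**Theorem 1.** *Under conditions (A1)–(A3), there is a constant $A$ such that, with probability tending to one, every maximum likelihood estimator satisfies*

$$\|\widehat\beta-\beta_0\|\le n^{-\rho(a)}(\log n)^A .$$

The next result shows that the second branch of $\rho$ cannot be improved.

**Theorem 2.** *Under conditions (A1)–(A3) with $1/4<a<1/2$, there is a constant $A$ such that*

$$\liminf_{n\to\infty}\Pr\Big\{\text{every maximum likelihood estimator has }\|\widehat\beta-\beta_0\|\ge n^{-4/(3+12a)}(\log n)^{-A}\Big\}\ge\frac12 .$$

For comparison we record the optimal rate. This benchmark uses standard tools: a two-point argument, and a multiscale monotonicity test in the spirit of Dümbgen and Spokoiny (2001).

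**Proposition 1.** *Assume (A1)–(A3).*

*(i) For some $c>0$ and all large $n$, every estimator, even one that knows $g_0$ and $\Lambda_0$, has error at least $cn^{-1/(1+2a)}$ with probability at least $1/4$ at some direction within $2cn^{-1/(1+2a)}$ of $\beta_0$.*

*(ii) There is an estimator, using none of $a$, $z_0$, $g_0$ and $\Lambda_0$, whose error is $O_p\{(\log^2n/n)^{1/(1+2a)}\}$.*

The upper bounds are uniform over true directions in a small neighborhood of $\beta_0$. Thus, up to logarithms, maximum likelihood is locally minimax for $a\le1/4$ and loses a power of $n$ for $a>1/4$.

The proofs start from the level-set description of isotonic regression (see, for example, Jordan et al., 2019). Call $\beta$ *tie-free* if the $X_i^\top\beta$ are distinct, and let $H_\beta(k)$ be the set of the $k$ subjects with the smallest values of $X_i^\top\beta$. Up to a term not involving $\beta$,

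$$\max_g\ell(\beta,g,\Lambda)=\int_{g_-}^{g_+}\max_{0\le k\le n}\sum_{i\in H_\beta(k)}\{\Delta_i-u\Lambda(Y_i)\}\,\frac{du}u . \tag{2}$$

To see this, write $\Delta\log f-f\Lambda(Y)$ as its value at $f=g_-$ plus $\int_{g_-}^{g_+}1\{f>u\}\{\Delta-u\Lambda(Y)\}\,du/u$. This gives the upper bound in (2). Equality holds because the largest maximizing $k$ is nonincreasing in $u$, so the maximizing sets are the level sets of a monotone link.

Informally, moving a distance $\delta$ from $\beta_0$ lowers (2) systematically by about $n\delta^{1+2a}$. It also moves subjects across every step of the fitted link, and these moves add nearly independent errors. Their total variance is at most about

$$n\delta^{1+2a}+n^{2/3}\delta\int(|z-z_0|+\delta)^{-4(1-a)/3}\,dz .$$

The integral is a truncated version of $\int|g_0'|^{4/3}$, which diverges exactly when $a\le1/4$. In that case the cusp governs both signal and noise. For $a>1/4$ the signal still comes from the cusp, but the dominant noise comes from the smooth part of the link. The balance is then $n\delta^{1+2a}=n^{1/3}\delta^{1/2}$.

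The proofs, given in the Appendix, borrow three further ideas. Integration over levels combined with local dependence is familiar from the Grenander estimator (Groeneboom et al., 1999). We compare expected likelihoods by laying subjects end to end on one Poisson process, a form of the total time on test construction (Barlow and Proschan, 1969). The lower bound on the noise uses the perturbation principle of Chatterjee (2019).

## 3 The Simulation Studies Revisited

Table 1 is computed from Tables 1 and 2 of Qin et al. (2023); we ran no new simulations. A root-$n$ rate corresponds to a ratio of 2.

Table 1: Standard error of $\widehat\beta_1$ at $n=200$ divided by that at $n=800$, with 25% censoring.

| Scenario | $a=1/5$ | $a=1/3$ | $a=1$ |
|---|---|---|---|
| I | 3.16 | 2.65 | 2.00 |
| II | 2.65 | 2.35 | 2.03 |
| III | 2.83 | 2.54 | 2.00 |
| IV | 3.04 | 2.63 | 2.08 |
| $4^{\rho(a)}$ | 2.69 | 2.21 | |

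In each scenario the ratio grows as the cusp sharpens. The comparison is only qualitative. The simulated covariates are unbounded and so violate (A1), and most ratios exceed their asymptotic values. These sample sizes also cannot separate $4^{4/7}=2.21$ from $4^{3/5}=2.30$.

## 4 Remarks

We have not determined the logarithmic factors or a limit distribution. In particular, root-$n$ consistency at $a=5/12$ is not settled. For $a\le1/4$ our lower bound is a local minimax bound, whereas Theorem 2 concerns the estimator itself at a fixed distribution. We expect that the probability $1/2$ in Theorem 2 can be replaced by one, but have not proved it.

The results concern global maximizers over a bounded class of links. Covariate-dependent censoring and unbounded covariates would require further arguments.

## Appendix

### Regularity Conditions

(A1) The support of $X$ is a compact convex set with nonempty interior, on which $X$ has a density bounded above and away from zero.

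(A2) $C$ is independent of $(T,X)$, $C\le\tau$, and $\Pr(C=\tau)>0$.

(A3) Model (1) holds. On an open interval containing the support $[z_-,z_+]$ of $Z=X^\top\beta_0$, the link $g_0$ is absolutely continuous, $g_-<g_0<g_+$, and

$$c_1|z-z_0|^{a-1}\le-g_0'(z)\le c_2|z-z_0|^{a-1}\quad\text{almost everywhere}.$$

Here $c_1,c_2>0$, $0<a<1/2$ and $z_-<z_0<z_+$.

### Notation and Preliminary Bounds

Translating and dilating $X$ does not change the maximizing directions, so we take $z_0=0$ and $\|X\|\le1/2$. A small generic perturbation of a maximizing direction breaks all ties and permits the same fitted values. Tie-free maximizers are therefore dense among all maximizers, and we consider only tie-free directions.

An event holds *with overwhelming probability* (w.o.p.) if, for each $\gamma$, it has probability at least $1-n^{-\gamma}$ for large $n$. The letter $c$ denotes a small positive constant and $L$ a power of $\log n$; both may change from line to line. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\gamma$, but the powers of $\log n$ do not. None of these quantities depends on $\beta$ or on the scale $\delta$ used below. We write $E_X$ and $\Pr_X$ for conditioning on the covariates.

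Relabel the subjects so that $Z_1<\dots<Z_n$, and put $g_i=g_0(Z_i)$. Let $\pi=\pi_\beta$ list the subjects in increasing order of $X_i^\top\beta$. There are at most $n^{2p}$ such orderings (Cover, 1967). We abbreviate the subscript $\beta_0$ to $0$. If $\|\beta-\beta_0\|\le\delta$, each index and each order statistic changes by at most $\delta/2$. Hence

$$|Z_{\pi(k)}-Z_k|\le\delta,\qquad |Z_i-Z_k|\le\delta\quad\text{for } i\in H_\beta(k)\,\triangle\,H_0(k). \tag{3}$$

Let $\mathcal C$ be the class of intersections of a ball with two half-spaces, and let $n_V$ count the $X_i$ in $V$. The relative deviation inequalities for Vapnik–Chervonenkis classes (Boucheron et al., 2005, Theorem 5.1) give, w.o.p. and for all $V\in\mathcal C$,

$$\tfrac12n\Pr(X\in V)-O(\log n)\le n_V\le2n\Pr(X\in V)+O(\log n). \tag{4}$$

From now on the covariates satisfy (4), and conditional bounds are uniform over such covariates.

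A subject with relative risk $g$ has $\Pr_g(Y\ge t)=\Pr(C\ge t)\exp\{-g\Lambda_0(t)\}$. Define

$$e(g)=E_g\Lambda_0(Y),\qquad \xi_i(u)=\Delta_i-u\Lambda_0(Y_i),\qquad \mu_u(g)=(g-u)e(g).$$

Since $E_g\Delta=ge(g)=E[1-\exp\{-g\Lambda_0(C)\}]$, we have $E_X\xi_i(u)=\mu_u(g_i)$. In particular $\varepsilon_i=\xi_i(g_i)$ is centered. By (A2) and $e'\le0$, both $e(g)$ and $\partial\mu_u(g)/\partial g$ are $\asymp1$ for $g,u\in[g_-/2,2g_+]$.

A *survivor* is a subject with $Y_i=\tau$. Each subject is a survivor with conditional probability at least $c$, and a survivor has $\xi_i(u)=-u$ almost surely.

The family $\mathcal S$ of sets $H_\beta(k)\setminus H_{\beta'}(k')$ has polynomial size. By Hoeffding's inequality and a union bound, w.o.p.,

$$\Big|\sum_{i\in G}\varepsilon_i\Big|+\Big|\sum_{i\in G}\{\xi_i(u)-\mu_u(g_i)\}\Big|+\Big|\sum_{i\in G}\big[1\{Y_i\ge t\}-\Pr\nolimits_X(Y_i\ge t)\big]\Big|\lesssim(|G|\log n)^{1/2} \tag{5}$$

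for all $G\in\mathcal S$, $u\in[g_-/2,2g_+]$ and $t$. Uniformity in $u$ follows from linearity. Uniformity in $t$ follows by bracketing at $n$ quantiles of the average distribution of the $Y_i$, $i\in G$.

**Lemma 1.** *Let $d=\|\beta-\beta_0\|>0$ and $|z|\le c$. There are a number $t$ and sets $V^+,V^-\in\mathcal C$, each of probability $\gtrsim d$, such that*

$$\pm(x^\top\beta-t)<0,\qquad cd\le\pm(x^\top\beta_0-z)\le d\qquad\text{for }x\in V^\pm.$$

*If also $|z|\lesssim d$ and $nd\ge\log^2n$, then for every $k$ the sets $H_\beta(k)$ and $\{i:Z_i\le z\}$ disagree on $\gtrsim nd$ subjects with $|g_i-g_0(z)|\gtrsim d^a$.*

*Proof.* The support contains a ball of fixed radius whose center $x_0$ satisfies $x_0^\top\beta_0=z$. Put $t=x_0^\top\beta$. The points $x_0+y$ of this ball with $y^\top\beta<0<y^\top\beta_0$ form a wedge of volume $\gtrsim d$, on which $y^\top\beta_0\le d$. Remove the part with $y^\top\beta_0<cd$, whose volume is $O(cd)$. Let $V^+$ be the remainder and $V^-$ its reflection through $x_0$.

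The set $H_\beta(k)$ contains either all subjects in $V^+$ or none in $V^-$. The last assertion now follows from (4) and (A3). ∎

**Lemma 2.** *W.o.p., every maximizer satisfies $n\|\widehat\beta-\beta_0\|^{1+2a}\le Ln^{1/3}$ and*

$$\widehat\Lambda-\Lambda_0=F_1+F_2,\qquad \|F_1\|_{TV}\le Ln^{-1/3},\qquad\|F_2\|_\infty\le Ln^{-2/3}, \tag{6}$$

*where $F_1$ is a right-continuous step function with $F_1(0)=0$.*

*Proof.* For a positive vector $f$, put $R_f(t)=\sum_jf_j1\{Y_j\ge t\}$. Let $\Lambda_f$ be the Breslow estimator, with jumps $1/R_f(Y_i)$ at the failure times, and let $\mathrm{pl}(f)=\sum_i\Delta_i\log\{f_i/R_f(Y_i)\}$. Write $\mathbf g=(g_1,\dots,g_n)$ and $\widetilde\Lambda=\Lambda_{\mathbf g}$.

W.o.p. the numbers of failures and of survivors are both $\asymp n$. Stopped when fewer than $cn$ subjects remain at risk, $\widetilde\Lambda-\Lambda_0$ is a martingale with jumps $O(1/n)$ and predictable variation $O(d\Lambda_0/n)$. Cut $[0,\tau]$ into $\lceil n^{1/3}\rceil$ intervals of equal $\Lambda_0$-mass. By Bernstein's inequality for martingales, the oscillation on each interval is at most $Ln^{-2/3}$ w.o.p. Step interpolation then decomposes $\widetilde\Lambda-\Lambda_0$ as in (6).

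In particular $\widetilde\Lambda(\tau)=1+O(Ln^{-1/3})$, so $(\beta_0,\widetilde\Lambda(\tau)g_0,\widetilde\Lambda/\widetilde\Lambda(\tau))$ is feasible. Put $f_i=\widehat g(X_i^\top\widehat\beta)$ and, for failures, $x_i=\widehat\Lambda\{Y_i\}R_f(Y_i)$. Comparing the two likelihoods gives

$$0\le\sum_{\Delta_i=1}(x_i-1-\log x_i)\le\mathrm{pl}(f)-\mathrm{pl}(\mathbf g). \tag{7}$$

Let $b$ be the average of $\log(f_j/g_j)$ over survivors, and put $\psi_j=\log f_j-b$ and $\varphi_j=\psi_j-\log g_j$. Regard $\mathrm{pl}$ as a function of $\log f$. Its gradient at $\mathbf g$ has coordinates $\Delta_j-g_j\widetilde\Lambda(Y_j)=\varepsilon_j+O(Ln^{-1/3})$, which sum to zero. Its negative Hessian is a sum, over failures, of risk-set covariance matrices. Along the segment from $\log\mathbf g$ to $\log f$, each risk set gives every survivor weight $\gtrsim1/n$. Therefore

$$\mathrm{pl}(f)-\mathrm{pl}(\mathbf g)\le\sum_j\varepsilon_j\varphi_j+Ln^{1/6}\|\varphi\|-c\sum_{Y_j=\tau}\varphi_j^2 .$$

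Let $\bar\varphi_j=n^{-1/3}\lfloor n^{1/3}\psi_j\rfloor-\log g_j$, so that $\|\varphi-\bar\varphi\|\le n^{1/6}$. Since $\psi$ is bounded and monotone along $\pi_{\widehat\beta}$, there are at most $\exp(Ln^{1/3})$ possible vectors $\bar\varphi$. The Hoeffding and Bernstein inequalities give, w.o.p. for all of them,

$$\Big|\sum_j\varepsilon_j\bar\varphi_j\Big|\le Ln^{1/6}\|\bar\varphi\|,\qquad\sum_{Y_j=\tau}\bar\varphi_j^2\ge c\|\bar\varphi\|^2-Ln^{1/3}.$$

Split the ordering into $O(n^{1/3})$ runs of length at most $n^{2/3}$ on which $\lfloor n^{1/3}\psi_j\rfloor$ is constant. On each run, $\varphi-\bar\varphi$ is monotone and bounded by $n^{-1/3}$. Summation by parts and (5) give $|\sum_j\varepsilon_j(\varphi_j-\bar\varphi_j)|\le Ln^{1/3}$. Consequently

$$\mathrm{pl}(f)-\mathrm{pl}(\mathbf g)\le Ln^{1/3}-c\|\varphi\|^2 .$$

Both $\|\varphi\|^2$ and the sum in (7) are thus at most $Ln^{1/3}$.

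The set $\{j:\psi_j\ge\log g_0(0)\}$ has the form $H_{\widehat\beta}(k)$. Where it disagrees with $\{j:Z_j\le0\}$, we have $|\varphi_j|\ge|\log g_j-\log g_0(0)|$. Lemma 1 with $z=0$ proves the first assertion, which is trivial if $n\|\widehat\beta-\beta_0\|<\log^2n$.

Since $x-1-\log x\gtrsim\min(|x-1|,|x-1|^2)$, we have $\sum|x_i-1|\le Ln^{2/3}$ and hence $\|\widehat\Lambda-\Lambda_f\|_{TV}\le Ln^{-1/3}$. Also $\|e^{-b}R_f-R_{\mathbf g}\|_\infty\lesssim n^{1/2}\|\varphi\|$, so $\|e^b\Lambda_f-\widetilde\Lambda\|_{TV}\le Ln^{-1/3}$. Evaluation at $\tau$ gives $|e^b-1|\le Ln^{-1/3}$. Thus $\|\widehat\Lambda-\widetilde\Lambda\|_{TV}\le Ln^{-1/3}$, and (6) follows. ∎

### A Partition of the Index Scale

For $\delta>0$ write

$$Q=n\delta^{1+2a},\qquad\sigma=n^{1/3}\delta^{1/2}.$$

Call $\delta$ *admissible* if $\log^3n\le Q\le L_0n^{1/3}$, where $L_0$ is $\log n$ times the factor $L$ in Lemma 2. For large $n$ this implies $n^{-1/(1+2a)}\le\delta\le n^{-1/3}$. Fix an admissible $\delta$.

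For an interval $I\subset[z_-,z_+]$, let $N(I)=n\Pr(Z\in I)$ and $J(I)=\int_I|g_0'|$. Both measures are *doubling*: adjacent intervals of equal length have comparable measure. For $J$ this follows from

$$J(I)\asymp|I|(|z|+|I|)^{a-1},\qquad z\in I. \tag{8}$$

For $N$, Brunn's theorem on sections of a convex body shows that the density of $Z$ is comparable to the $(p-1)$th power of a nonnegative concave function. On the middle half of $I$, such a function is at least half its value at the midpoint. Within distance $O(|I|)$ of $I$, it is at most a constant times that value. The density is therefore $O\{N(I)/(n|I|)\}$ within distance $O(|I|)$ of $I$, which implies doubling.

Call $I$ *large* if $|I|\ge\delta$ and $N(I)J(I)^2\ge\log^2n$. Starting from $[z_-,z_+]$, repeatedly bisect any interval whose halves are both large. This produces large cells $I_1,\dots,I_K$, numbered from left to right, with lengths $h_j$ and measures $N_j,J_j$. Call a cell *short* if $h_j<2\delta$. By doubling, every other cell has $N_jJ_j^2\asymp\log^2n$. Put $r_j=1+\delta N_j/h_j$.

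**Lemma 3.** *Neighboring cells have comparable $h_j$, $N_j$ and $J_j$. A cell containing $0$ is short. Moreover, $N_j\le Ln^{2/3}$, $\max_jJ_j\to0$, and*

$$\sum_{\text{short}}N_jJ_j^2\lesssim Q,\qquad\sum_jN_jJ_j^2\le Ln^{1/3},\qquad\sum_jJ_j^2r_j\le L(Q+\sigma^2).$$

*Proof.* Suppose that a neighbor $j'$ of $j$ has $h_{j'}=2^lh_j$ with $l\ge1$. It is not short, so $N_{j'}J_{j'}^2\lesssim N_jJ_j^2$. Doubling gives $N_{j'}J_{j'}^2\gtrsim(1+c)^lN_jJ_j^2$. Hence $l=O(1)$, and comparability follows. A cell containing $0$ has $N_jJ_j^2\gtrsim nh_j^{1+2a}\ge\log^3n$, so it is short.

Short cells have $N_j\lesssim n\delta\le n^{2/3}$. For the others, $N_j\lesssim nh_j\lesssim nJ_j$ gives $N_j^3\lesssim n^2\log^2n$. The cell probabilities thus tend uniformly to zero, and so do $h_j$ and $J_j$.

By (8), the first sum is at most a constant times $n\delta\sum_{l\ge1}(\delta^al^{a-1})^2\lesssim Q$. Hölder's inequality gives $K\le\sum_j(N_jJ_j^2)^{1/3}\lesssim n^{1/3}$, which proves the second bound.

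The third sum is at most $O(Q)+L\delta\sum_jh_j^{-1}$. For $z\in I_j$ we have $1\le N_jJ_j^2\lesssim nh_j^3(|z|+\delta)^{2a-2}$. Therefore

$$\delta\sum_j\frac1{h_j}=\delta\sum_j\int_{I_j}\frac{dz}{h_j^2}\lesssim n^{2/3}\delta\int_{z_-}^{z_+}(|z|+\delta)^{-4(1-a)/3}dz\le L(\sigma^2+Q^{2/3}).\qquad∎$$

### Expansion of the Likelihood

Throughout this part $\|\beta-\beta_0\|\le\delta$. Let $\mathcal U=g_0([z_-,z_+])$ and $\mathcal U_j=g_0(I_j)$, and define

$$S_\beta(k,u)=\sum_{i\in H_\beta(k)}\xi_i(u),\qquad M_\beta(u)=\max_kS_\beta(k,u),\qquad D(\beta)=\int_{\mathcal U}\{M_\beta(u)-M_0(u)\}\frac{du}u .$$

Also put $B_\beta=E_XS_0-E_XS_\beta$ and $\bar S_\beta=S_\beta+B_\beta$. Thus $\bar S_\beta$ has the centered part of $S_\beta$ and the mean of $S_0$.

By (4), cell $j$ contains $\asymp N_j$ subjects. Let $k_j$ count the subjects in the first $j$ cells, with $k_j=0$ for $j\le0$ and $k_j=n$ for $j\ge K$. Put $\mathcal K_j=\{k:k_{j-4}\le k\le k_{j+3}\}$. For $k\in\mathcal K_j$, (3) shows that $H_\beta(k)$ contains all subjects in cells up to $j-5$ and none in cells from $j+5$ on. By (3), (4) and the density bound above,

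$$|H_\beta(k)\,\triangle\,H_0(k)|\lesssim r_j\log n,\qquad k\in\mathcal K_j. \tag{9}$$

Let $u\in\mathcal U_j$. A subject $i$ whose $\beta$-rank exceeds $k_{j+2}$ lies in cell $j+2$ or later, so $u-g_i\gtrsim J_j$. For $k>k_{j+3}$ and $l=k-k_{j+2}\gtrsim N_j$, (5) gives

$$S_\beta(k,u)-S_\beta(k_{j+2},u)\le-cJ_jl+O\{(l\log n)^{1/2}\}<0, \tag{10}$$

because $N_jJ_j^2\ge\log^2n$. Likewise $S_\beta(k,u)<S_\beta(k_{j-3},u)$ for $k<k_{j-4}$. Hence all maximizers of $S_\beta(\cdot,u)$ lie in $\mathcal K_j$. The same argument applies to $\bar S_\beta$. We refer to this as *localization*.

We first remove the estimated baseline hazard. Define

$$\widehat D(\beta)=\max_g\ell(\beta,g,\widehat\Lambda)-\max_g\ell(\beta_0,g,\widehat\Lambda).$$

Then $\widehat\beta$ maximizes $\widehat D$, and $\widehat D(\beta_0)=0$.

**Lemma 4.** *W.o.p., $|\widehat D(\beta)-D(\beta)|\le L$ for every maximizer and all $\|\beta-\beta_0\|\le\delta$.*

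*Proof.* We absorb the main effect of $\widehat\Lambda-\Lambda_0$ into a change of level. With $F_1$ from (6), put

$$\chi(g)=\frac1{e(g)}\int\Pr\nolimits_g(Y\ge t)\,dF_1(t),\qquad\theta(u)=\frac u{1+\chi(u)}.$$

On $[g_-/2,2g_+]$ we have $|\chi|+|\chi'|\le Ln^{-1/3}$, so $\theta'/\theta=1/u+O(Ln^{-1/3})$. Furthermore,

$$\Delta_i-\theta(u)\widehat\Lambda(Y_i)=\xi_i(u)-\theta(u)\zeta_i(u),\qquad\zeta_i(u)=\{F_1+F_2-\chi(u)\Lambda_0\}(Y_i).$$

With $F_1$ held fixed, the mean of $\{F_1-\chi(u)\Lambda_0\}(Y)$ at relative risk $g_i$ is $e(g_i)\{\chi(g_i)-\chi(u)\}$. Integrating the last bound in (5) against $F_1-\chi(u)\Lambda_0$ gives, for $G\in\mathcal S$,

$$\Big|\sum_{i\in G}\zeta_i(u)\Big|\le Ln^{-1/3}\Big\{\sum_{i\in G}|g_i-u|+|G|^{1/2}+n^{-1/3}|G|\Big\}. \tag{11}$$

Let $\widehat S_\beta(k,u)=\sum_{i\in H_\beta(k)}\{\Delta_i-\theta(u)\widehat\Lambda(Y_i)\}$, with maximum $\widehat M_\beta(u)$ over $k$. By (2),

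$$\widehat D(\beta)=\int_{\theta^{-1}(g_-)}^{\theta^{-1}(g_+)}\{\widehat M_\beta(u)-\widehat M_0(u)\}\frac{\theta'(u)}{\theta(u)}\,du,$$

and the range of integration contains $\mathcal U$.

On a set $G$ where $g_i-u$ has constant sign, the first term of (11) is negligible compared with $|\sum_G\mu_u(g_i)|$. The other two terms are $o(|G|^{1/2})$. So (10) and localization also hold for $\widehat S_\beta$.

For $u\in\mathcal U_j$, cancel the common sum over cells up to $j-5$. Then (5) and (11), with $N_j\le Ln^{2/3}$ and $N_j^{1/2}\log n\le N_jJ_j$, give

$$|M_\beta-M_0|\lesssim N_jJ_j,\qquad|(\widehat M_\beta-\widehat M_0)-(M_\beta-M_0)|\le Ln^{-1/3}N_jJ_j .$$

The integral over $\mathcal U$ therefore differs from $D(\beta)$ by at most $Ln^{-1/3}\sum_jN_jJ_j^2\le L$.

If $u$ lies above $\mathcal U$ at distance $v$, then $\widehat S_\beta(k,u)\le-cvk+O\{(k\log n)^{1/2}\}$. Hence $0\le\widehat M_\beta(u)\lesssim\min(n,v^{-1}\log n)$. Below $\mathcal U$ the same bound holds for $\widehat M_\beta(u)-\widehat S_\beta(n,u)$, and $\widehat S_\beta(n,u)$ does not depend on $\beta$. These levels contribute $O(\log^2n)$. ∎

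**Lemma 5.** *W.o.p., for all $\|\beta-\beta_0\|\le\delta$,*

$$D(\beta)=\Xi(\beta)-\Gamma(\beta)+O(LQ^{1/2}+\delta^aQ),\qquad|\Xi(\beta)|\le L(Q^{1/2}+\sigma).$$

*Here $0\le\Gamma(\beta)\lesssim Q$, and $\Gamma(\beta)\gtrsim Q$ if $\|\beta-\beta_0\|\ge\delta/2$. Given the covariates, $\Xi(\beta)$ is a sum of centered $8$-dependent variables bounded by numbers $2b_j$, where $\max_jb_j\le LQ^{1/2}$ and $\sum_jb_j^2\le L(Q+\sigma^2)$.*

*Proof.* By localization, $D=\sum_j\Xi_j-\Gamma$, where

$$\Xi_j=\int_{\mathcal U_j}\Big(\max_{\mathcal K_j}\bar S_\beta-\max_{\mathcal K_j}S_0\Big)\frac{du}u,\qquad\Gamma=\sum_j\int_{\mathcal U_j}\Big(\max_{\mathcal K_j}\bar S_\beta-\max_{\mathcal K_j}S_\beta\Big)\frac{du}u .$$

*The systematic loss.* The sets $H_\beta(k)$ and $H_0(k)$ have equal size, and $\partial\mu_u/\partial g\asymp1$. Thus $B_\beta(0,u)=0$ and, for $k\ge1$,

$$0\le B_\beta(k,u)\asymp\sum_{i\in H_\beta(k)\triangle H_0(k)}|g_i-g_k|\lesssim n\delta^2(|Z_k|+\delta)^{a-1}. \tag{12}$$

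The difference of maxima in $\Gamma$ lies between the minimum and maximum of $B_\beta$ over $\mathcal K_j$.

By Lemma 3, the cell containing a point $z$ has length $O(|z|+\delta)$. Indeed, it is a cell containing $0$, is adjacent to one, or is separated from $0$ by a comparable neighbor. Hence $|z|+\delta\lesssim|Z_k|+\delta$ for $z\in I_j$ and $k\in\mathcal K_j$, and

$$0\le\Gamma\lesssim n\delta^2\int(|z|+\delta)^{a-1}|z|^{a-1}dz\lesssim Q .$$

For a cell containing $0$, we have $J_j\asymp\delta^a$ and $|Z_k|\lesssim\delta$ on $\mathcal K_j$. If $\|\beta-\beta_0\|\ge\delta/2$, Lemma 1 with $z=Z_k$ gives $B_\beta\gtrsim n\delta^{1+a}$ throughout $\mathcal K_j$. Hence $\Gamma\gtrsim Q$.

*The fluctuation.* By (5) and (9), w.o.p. $|\Xi_j|\le b_j:=J_jr_j^{1/2}\log^2n$ for all $j$ and $\beta$. Truncate $\Xi_j$ at $\pm b_j$. This changes nothing w.o.p. and, since all sums are $O(n)$, changes expectations negligibly. Put $\Xi=\sum_j(\Xi_j-E_X\Xi_j)$. The stated bounds on $b_j$ follow from Lemma 3 and $r_j\lesssim N_j$.

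Given the covariates, $\Xi_j$ depends only on responses in cells $j-4,\dots,j+4$. Apply Hoeffding's inequality to each residue class of $j$ modulo $9$, and take a union bound over orderings. This gives the bound on $|\Xi|$.

*The mean.* We show that

$$|E_X\Xi_j|\lesssim N_jJ_j^3,\qquad j\le K-4. \tag{13}$$

This suffices, because $\sum_jN_jJ_j^3\lesssim\log^2n+\delta^aQ$ and the last four cells contribute at most $LQ^{1/2}$.

Fix $u\in\mathcal U_j$ and put $k_*=k_{j-4}$. Since $\bar S_\beta(k_*,u)$ and $S_0(k_*,u)$ have equal means, it is enough to compare the expected maxima of the increments after $k_*$. We may couple these two sequences of increments in any way.

The variable $U_i=g_i\Lambda_0(Y_i)$ is distributed as a unit exponential censored at $g_i\Lambda_0(C_i)$, with failure indicator $\Delta_i$. Take a unit-rate Poisson process $\Pi$, independent of the censoring times, and put $s_{k_*}=0$. For $k_*<k\le k_{j+4}$, start subject $\pi(k)$ at time $s_{k-1}$. Stop it at the next point of $\Pi$ or after a duration $g_{\pi(k)}\Lambda_0(C_{\pi(k)})$, whichever comes first, and call this time $s_k$. By the strong Markov property, this reproduces the joint law of the $(U_{\pi(k)},\Delta_{\pi(k)})$.

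These subjects have $|g_i-u|\lesssim J_j$, and

$$\xi_i(u)-\mu_u(g_i)=\Delta_i-U_i+(g_i-u)\{\Lambda_0(Y_i)-e(g_i)\}.$$

Hoeffding's inequality and $N_j^{1/2}\log n\le N_jJ_j$ give, w.o.p. and uniformly in $k$,

$$\bar S_\beta(k,u)-\bar S_\beta(k_*,u)=\Pi(s_k)-s_k+\sum_{k_*<l\le k}\mu_u(g_l)+O(N_jJ_j^2),$$

$$s_k=ue(u)(k-k_*)+O(N_jJ_j).$$

Construct the increments of $S_0$ from the same process $\Pi$, with clock $s_k'$. They satisfy the same two formulas.

Since $\max_jJ_j\to0$, we have $s_{k_{j+3}}\le s'_{k_{j+4}}$. For $k\in\mathcal K_j$, let $k'\le k_{j+4}$ be the first index with $s'_{k'}\ge s_k$. Then $s'_{k'}-s_k\le g_+$ and $|k-k'|\lesssim N_jJ_j$. As $\Pi$ is nondecreasing and $|\mu_u(g_l)|\lesssim J_j$,

$$\bar S_\beta(k,u)-\bar S_\beta(k_*,u)\le S_0(k',u)-S_0(k_*,u)+O(N_jJ_j^2).$$

By (10), w.o.p. $S_0(k',u)$ does not exceed its maximum over $\mathcal K_j$. Exchanging the two orderings gives the reverse comparison. The expected maxima therefore differ by $O(N_jJ_j^2)$, and integration over $\mathcal U_j$ proves (13). ∎

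### Proof of Theorem 1

Lemmas 4 and 5 hold simultaneously for the $O(\log n)$ admissible powers of two. If $\widehat\beta\ne\beta_0$, choose the power of two $\delta$ with $\delta/2<\|\widehat\beta-\beta_0\|\le\delta$. By Lemma 2, either $Q<\log^3n$ or $\delta$ is admissible. In the latter case,

$$0\le\widehat D(\widehat\beta)\le-cQ+L(Q^{1/2}+\sigma).$$

In both cases $Q\le L$ or $Q\le L\sigma$. The first inequality gives $\delta\le Ln^{-1/(1+2a)}$, and the second gives $\delta\le Ln^{-4/(3+12a)}$. ∎

### Proof of Theorem 2

Fix a unit vector $v\perp\beta_0$. Put $W_i=X_i^\top v$ and $\beta_\delta=(\beta_0+\delta v)/(1+\delta^2)^{1/2}$. Then $\|\beta_\delta-\beta_0\|\le\delta$, and $\beta_\delta$ orders the subjects by $Z_i+\delta W_i$.

**Lemma 6.** *There is a constant $A_1$ such that, for every admissible sequence $\delta$ for which $\sigma$ grows at least as a positive power of $n$,*

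$$\Pr\{|D(\beta_\delta)|\le\sigma(\log n)^{-A_1}\}\to0 .$$

*Proof.* Write $\beta=\beta_\delta$. We alter the data so that their distribution barely changes while $D(\beta)$ increases by at least $\sigma/L$.

Let $\mathcal F$ be generated by all the $(Z_i,Y_i,\Delta_i)$. By (1) and (A2), given $\mathcal F$ the $W_i$ are independent, with the continuous laws of $W$ given $Z=Z_i$. Fix a nondegenerate compact interval $I^*\subset(0,z_+)$ lying inside the $\beta_0$-projection of an open ball in the support. Put $\mathcal U^*=g_0(I^*)$. Cells near $I^*$ have $J_j\asymp h_j\le Ln^{-1/3}$.

*Step 1: a small set containing the relevant subjects.* For $u\in\mathcal U^*\cap\mathcal U_j$, let $k(u)$ maximize $S_\beta(\cdot,u)$. By (5), (9), (12) and $\delta\le n^{-1/3}$, we have $|S_\beta-S_0|\le L(n\delta)^{1/2}$ on $\mathcal K_j$. Localization then gives

$$S_0(k(u),u)\ge M_0(u)-L(n\delta)^{1/2}.$$

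Replacing $k(u)$ by any $i$ with $|Z_i-Z_{k(u)}|\le\delta$ changes $S_0$ by at most $L(n\delta)^{1/2}+Ln^{2/3}\delta\le L(n\delta)^{1/2}$. Take $\eta=L_1n^{-1/3}$ and $y=L_1(n\delta)^{1/2}$ for a suitable power $L_1$ of $\log n$. W.o.p. all such subjects $i$ belong to the $\mathcal F$-measurable set

$$\mathcal A=\{i:\ |g_i-u|\le\eta\text{ and }S_0(i,u)\ge M_0(u)-y\text{ for some }u\in\mathcal U^*\}.$$

To bound its size, fix $i$ with $g_i$ within $\eta$ of $\mathcal U^*$. If $i\in\mathcal A$, both walks

$$\sum_{i<k\le i+l}\xi_k(g_i+\eta),\qquad-\sum_{i-l<k\le i}\xi_k(g_i-\eta),\qquad l\le\lceil n^{2/3}\rceil,$$

stay at or below $y$. Given the covariates, the two walks are independent. Their steps are independent and bounded, have means $O(\eta)$ by (4), and have second moments $\gtrsim1$ because of survivors.

Let $\Sigma_l$ be either walk, and let $\vartheta$ be a sufficiently large multiple of $\eta$. Each step has moment generating function at least $\exp(c\vartheta^2)$ at $\vartheta$, so $\exp(\vartheta\Sigma_l-c\vartheta^2l)$ is a submartingale. Stop it when the walk first exceeds $y$, or at the last step. If $q$ is the probability that the walk never exceeds $y$, then

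$$1\le e^{\vartheta\{y+O(1)\}}\big\{1-q+q\exp(-c\vartheta^2n^{2/3})\big\}.$$

Hence $q\lesssim\eta y$, and $E_X|\mathcal A|\lesssim n\eta^2y^2\le Ln^{4/3}\delta$. By Markov's inequality, there is a power $L_2$ of $\log n$ such that $|\mathcal A|\le L_2n^{4/3}\delta$ with probability tending to one.

*Step 2: the perturbation.* Put $\kappa=(L_2n^{4/3}\delta\log n)^{-1/2}$. Give every subject an independent coin with success probability $\kappa$, and a copy $W_i'$ of $W_i$ that is conditionally independent given $\mathcal F$. For each survivor in $\mathcal A$ whose coin succeeds, replace $W_i$ by $\max(W_i,W_i')$.

Given $\mathcal F$, the new law of such a coordinate has density between $1-\kappa$ and $1+\kappa$ relative to the old law. The chi-squared divergence between the product laws is at most $(1+\kappa^2)^{|\mathcal A|}-1$. By Step 1, the total variation distance between the original and altered data tends to zero.

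*Step 3: the gain.* The perturbation leaves $M_0$ unchanged. At any level $u$, write an optimal set for $M_\beta(u)$ as $\{i:Z_i+\delta W_i\le t(u)\}$, with $t(u)$ the largest value in the set, or $-\infty$ if it is empty. Using the same threshold after the perturbation removes only survivors, each of which had contributed $-u$. Thus $M_\beta(u)$ increases by at least $u$ times the number removed.

Say that a subject *crosses* $t$ if it is a survivor, its coin succeeds, and $Z_i+\delta W_i\le t<Z_i+\delta W_i'$. This definition does not involve $\mathcal A$. By (A1) and the choice of $I^*$, a subject crosses $t$ with probability $\gtrsim\kappa\delta$, uniformly for $t$ near $I^*$. These events form a Vapnik–Chervonenkis class, and $n\kappa\delta=\sigma/(L_2\log n)^{1/2}\gg\log n$. As in (4), w.o.p. every such $t$ is crossed by $\gtrsim n\kappa\delta$ subjects.

For $u\in\mathcal U^*$, a subject crossing $t(u)$ has $|Z_i-Z_{k(u)}|\le\delta$. By Step 1 it belongs to $\mathcal A$, and so it is actually removed. The altered value $D^*$ therefore satisfies $D^*\ge D(\beta)+3x$ w.o.p., where $x=cn\kappa\delta$. By Step 2,

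$$\Pr\{D(\beta)>x\}=\Pr(D^*>x)+o(1)\ge\Pr\{D(\beta)\ge-x\}+o(1).$$

Thus $\Pr\{|D(\beta)|\le x\}\to0$. ∎

To prove the theorem, take

$$\delta=n^{-4/(3+12a)}(\log n)^{-A_2},\qquad\delta'=\delta(\log n)^{-A_2},\qquad w=\sigma(\log n)^{-A_1},$$

where $Q$ and $\sigma$ refer to $\delta$. Both $Q$ and $\sigma$ equal $n^{(4a-1)/(3+12a)+o(1)}$, and $Q/\sigma\le(\log n)^{-A_2}$. Since $1/4<a<1/2$, both scales are admissible and Lemma 6 applies.

Choose $A_2$ large. Lemmas 4 and 5, applied at $\delta$ and at $\delta'$, give w.o.p., for every maximizer,

$$D(\beta_\delta)=\Xi(\beta_\delta)+o(w),\qquad\widehat D(\beta_\delta)=\Xi(\beta_\delta)+o(w),\qquad\sup_{\|\beta-\beta_0\|\le\delta'}\widehat D(\beta)=o(w). \tag{14}$$

Lemma 6 now implies $\Pr\{|\Xi(\beta_\delta)|>w/2\}\to1$. With probability tending to one, the variance of $\Xi(\beta_\delta)$ given the covariates is therefore at least $w^2/8$.

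For a sum of centered $m$-dependent variables with total variance one, the Kolmogorov distance from the standard normal law is at most a constant depending on $m$ times the sum of the third absolute moments (Chen and Shao, 2004, Theorem 2.6). Given the covariates, this bound is here of order at most

$$w^{-3}\sum_jb_j^3\le LQ^{1/2}(Q+\sigma^2)/\sigma^3\to0 .$$

Hence $\Pr\{\Xi(\beta_\delta)>0\}\to1/2$, and so $\Pr\{\Xi(\beta_\delta)>w/2\}\to1/2$. On this event, (14) shows that no tie-free direction within $\delta'$ of $\beta_0$ maximizes $\widehat D$. By density of the tie-free maximizers, every maximum likelihood estimator is at distance at least $\delta'$ from $\beta_0$. ∎

### Proof of Proposition 1

(i) The Kullback–Leibler divergence between the laws of $(Y,\Delta)$ at relative risks $g$ and $\tilde g$ is

$$e(g)\{g\log(g/\tilde g)-g+\tilde g\}\lesssim(g-\tilde g)^2 .$$

If $\|\beta-\beta_0\|=d$ is small, then $|g_0(X^\top\beta)-g_0(Z)|\lesssim d(|Z|+d)^{a-1}$. The divergence between the two samples is thus $O(nd^{1+2a})$. Take $d=2cn^{-1/(1+2a)}$ with $c$ small. By Pinsker's inequality, the total variation distance is at most $1/2$. The open balls of radius $d/2$ around the two directions are disjoint, so one of the two error probabilities is at least $1/4$.

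(ii) Let $\bar\Delta_V$ be the proportion of observed failures among subjects in $V$. Reject a unit vector $\beta$ if there are $V,V'\in\mathcal C$, both containing subjects, such that every subject in $V$ has a smaller $\beta$-index than every subject in $V'$, and

$$\bar\Delta_{V'}-\bar\Delta_V>(n_V^{-1/2}+n_{V'}^{-1/2})\log n .$$

Take any direction that is not rejected, or an arbitrary direction if all are rejected.

The class $\mathcal C$ selects polynomially many sets of subjects. By Hoeffding's inequality, w.o.p. every $\bar\Delta_V$ is within $n_V^{-1/2}\log n$ of its conditional mean. Since $ge(g)$ is increasing, $\beta_0$ is then not rejected.

If $\|\beta-\beta_0\|=d\ge\log^2n/n$, take $V=V^+$ and $V'=V^-$ from Lemma 1 with $z=0$; their construction does not require $\beta$ to be tie-free. Each contains $\gtrsim nd$ subjects, and $E_X(\bar\Delta_{V'}-\bar\Delta_V)\gtrsim d^a$. Hence $\beta$ is rejected once $nd^{1+2a}$ exceeds a sufficiently large multiple of $\log^2n$. ∎
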